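# Classification of convergent hybrid decompositions of the augmented Lagrangian method with constant step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hybrid decomposition of the augmented Lagrangian method (ALM), each subproblem uses the new values of some blocks and the old values of the others. We determine which decompositions can be made convergent, without proximal terms, by relaxing each block and the multiplier with a positive constant step size. Convergence is required on every separable convex program that has a saddle point and block matrices of full column rank. Suitable step sizes exist exactly for the Jacobian decomposition and for the two-stage decompositions, in which $p$ parallel blocks are followed by $q$ parallel blocks. A two-stage decomposition admits one common step size if and only if $p=1$ or $q=1$. For $p\ge2$ and $q=1$, the optimal upper bound of the common step size is $2(1-\sqrt{1-1/p})$. For $p,q\ge2$, unequal step sizes are unavoidable, and the best possible value of the smallest one is asymptotic to $1/((p-1)q)$ as $q\to\infty$, uniformly in $p$.

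**Keywords:** Augmented Lagrangian method; Multi-block separable convex programming; Hybrid decomposition; Step size; Global convergence

## 1 Introduction

Sparse recovery, robust principal component analysis and image decomposition all lead to the separable convex program

$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1}$$

where $m\ge2$, $A_i\in\mathcal R^{l\times n_i}$ and $b\in\mathcal R^l$. With $\mathcal A=(A_1,\dots,A_m)$ and $\beta>0$, its Lagrangian and augmented Lagrangian are

$$\mathcal L(x,\lambda)=\theta(x)-\langle\lambda,\mathcal Ax-b\rangle,\qquad \mathcal L_\beta(x,\lambda)=\mathcal L(x,\lambda)+\frac\beta2\|\mathcal Ax-b\|^2.\tag{2}$$

ALM minimizes $\mathcal L_\beta$ over all blocks jointly. Minimizing block by block is cheaper, but both the Gauss–Seidel order [1] and the Jacobian order [2] can diverge.

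One remedy is to add proximal terms to the subproblems. He and Yuan [3] treated two groups of parallel blocks in this way, and Shen *et al.* [4] needed proximal terms only in the first group. Xu [5] combined proximal terms with affine mixtures of old and new values. A second remedy is a correction that mixes the blocks, such as Gaussian back substitution [6] or a rank-two correction [7].

The simplest remedy keeps the subproblems unchanged and moves each variable only part of the way to its predicted value. He *et al.* [2] proved that this works for the Jacobian order with a common step size below $2(1-\sqrt{m/(m+1)})$. Han *et al.* [8] and Wang *et al.* [9] studied corrected schemes in which one block goes first and the others follow in parallel. For this order and three blocks, Sun and Wang [10] proposed the method MHD-ALM and found the optimal bound $2-\sqrt2$. They also stated the bound $2-\sqrt3$ for four blocks, and suggested giving the variables different step sizes. On the negative side, Xu and Wang [11] showed that shortening only the multiplier step gives no problem-independent interval of small convergent step sizes for the three-block Gauss–Seidel order.

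These relaxation results fix an order of updates and then look for a step size. We ask instead: *for which orders do suitable step sizes exist at all?* We allow each block to use the new values of an arbitrary set of earlier blocks, and each variable to have its own positive constant step size. Step sizes are called *safe* if they give convergence on all problems (1) with a saddle point and full-column-rank matrices $A_i$. We prove the following.

1. Safe step sizes exist exactly for the Jacobian order and the two-stage orders, in which $p$ parallel blocks are followed by $q$ parallel blocks (Theorem 4.1).
2. A safe common step size exists exactly for the Jacobian order and the two-stage orders with $p=1$ or $q=1$. For each other order, one linear system defeats every sequence of nonnegative common step sizes, even an adaptive one (Theorem 4.1).
3. For $p\ge2$ parallel blocks, alone or followed by one last block, a common step size is safe if and only if it is below $2(1-\sqrt{1-1/p})$ (Theorem 4.2).
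4. For $p,q\ge2$, the best possible smallest step size is of order $1/(pq)$, and we find its asymptotic constant as $q\to\infty$ (Theorem 4.2).

The main step is Theorem 3.1, which shows that two groups of arbitrary sizes need neither proximal terms nor a mixing correction. Its proof uses a Lyapunov function containing function values, as in the analysis of Hong and Luo [12]. The weights were suggested by the multiplier technique of Zames and Falb [13] (see also [14]), but the proofs do not use that theory. Our three-block counterexamples have nearly parallel columns, like those in [1, 5]. The obstruction they reveal is a counterpart of the symmetry condition that Xu [5] assumes for his mixing matrix.

Section 2 fixes the notation. Section 3 states the algorithm and proves the convergence results. Section 4 constructs the counterexamples and completes the classification, and Sect. 5 concludes.

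## 2 Preliminaries

Put $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_m\times\mathcal R^l$. The following assumption is in force throughout.

**Assumption 2.1** Each $\theta_i$ is lower semicontinuous, proper and convex. Each $\mathcal X_i$ is closed and convex and meets $\operatorname{dom}\theta_i$. Each $A_i$ has full column rank, and $\mathcal L$ has a saddle point in $\mathcal W$.

**Definition 2.1** A *pattern* is a strictly lower triangular matrix $\Pi=(\pi_{ij})\in\{0,1\}^{m\times m}$, where $\pi_{ij}=1$ means that block $i$ uses the new value of block $j$. The *Jacobian pattern* is $\Pi=0$. For $p,q\ge1$ with $p+q=m$, the *two-stage pattern* $\Pi(p,q)$ has $\pi_{ij}=1$ exactly when $j\le p<i$.

Given a saddle point $(x^*,\lambda^*)$, we use the variables

$$u_i=\sqrt\beta A_i(x_i-x_i^*),\qquad y=(\lambda-\lambda^*)/\sqrt\beta.\tag{3}$$

Define $f_i(u_i)=\theta_i(x_i)-\theta_i(x_i^*)-\langle\lambda^*,A_i(x_i-x_i^*)\rangle$ if $u_i$ corresponds to some $x_i\in\mathcal X_i$, and $f_i(u_i)=+\infty$ otherwise. Then $f_i$ is closed, proper and convex, and

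$$\mathcal L_\beta=\theta(x^*)+\sum_if_i(u_i)-\Big\langle y,\sum_iu_i\Big\rangle+\frac12\Big\|\sum_iu_i\Big\|^2.$$

Both $f_i$ and its conjugate $f_i^*$ are nonnegative and vanish at $0$. Moreover,

$$g\in\partial f_i(u)\quad\Longrightarrow\quad u\in\partial f_i^*(g)\ \text{ and }\ \langle u,g\rangle=f_i(u)+f_i^*(g)\ge0.\tag{4}$$

We usually omit the iteration index, writing $v=v^k$, $v^+=v^{k+1}$ and $\Delta v=v^+-v$. The next lemma lets us evaluate a convex function along a relaxed sequence, even if the initial point lies outside its domain.

**Lemma 2.1** *Let $\varphi$ be convex with $\varphi\ge0=\varphi(0)$, and let $0<\alpha<1$. Suppose that $\xi^k\in\partial\varphi(\tilde v^k)$ and $v^{k+1}=v^k-\alpha(v^k-\tilde v^k)$. Then $\hat\varphi^k:=\varphi(v^k-(1-\alpha)^kv^0)$ is finite, and*

$$\Delta\hat\varphi\le-\alpha\langle\xi,v-\tilde v\rangle+\alpha(1-\alpha)^k\langle\xi,v^0\rangle.$$

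*If $\langle\tilde v^k,\xi^k\rangle\to0$, then $\hat\varphi^k\to0$.*

*Proof* The points $\hat v^k=v^k-(1-\alpha)^kv^0$ satisfy $\hat v^0=0$ and $\hat v^+=(1-\alpha)\hat v+\alpha\tilde v$. Hence $\hat\varphi^+\le(1-\alpha)\hat\varphi+\alpha\varphi(\tilde v)$. The claims follow from the subgradient inequalities $\varphi(\tilde v)\le\langle\xi,\tilde v\rangle$ and $\varphi(\tilde v)-\varphi(\hat v)\le\langle\xi,\tilde v-\hat v\rangle$. □

## 3 Algorithm and its convergence

**Algorithm: corrected hybrid decomposition with pattern $\Pi$**

**Step 0.** Choose $\beta>0$, step sizes $\alpha_1,\dots,\alpha_m,\gamma>0$, and $w^0=(x^0,\lambda^0)\in\mathcal W$. Set $k=0$.

**Step 1.** Write $x_j^{k,i}=\tilde x_j^k$ if $\pi_{ij}=1$, and $x_j^{k,i}=x_j^k$ otherwise. Compute

$$\begin{cases}\tilde x_i^k=\operatorname{argmin}\{\mathcal L_\beta(x_1^{k,i},\dots,x_{i-1}^{k,i},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k)\mid x_i\in\mathcal X_i\},& i=1,\dots,m,\\ \tilde\lambda^k=\lambda^k-\beta(\mathcal A\tilde x^k-b).\end{cases}\tag{5}$$

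**Step 2.** Set

$$x_i^{k+1}=x_i^k-\alpha_i(x_i^k-\tilde x_i^k),\qquad\lambda^{k+1}=\lambda^k-\gamma(\lambda^k-\tilde\lambda^k).\tag{6}$$

Increase $k$ by one and return to Step 1.

**Definition 3.1** The step sizes are *safe* for $\Pi$ if $w^k=(x^k,\lambda^k)$ converges to a saddle point for every problem satisfying Assumption 2.1, every $\beta>0$ and every $w^0\in\mathcal W$. A *common step size* $\alpha$ is the choice $\alpha_1=\dots=\alpha_m=\gamma=\alpha$.

*Remark 3.1* Each subproblem in (5) is strongly convex and has a unique solution. MHD-ALM [10] is the case $\Pi=\Pi(1,2)$, $\alpha_1=1$, $\alpha_2=\alpha_3=\gamma$.

*Remark 3.2* Safe step sizes remain safe when the pattern is restricted to a subset of the blocks. Indeed, a problem on the subset can be extended by giving each other block a free scalar variable, zero cost, and its own equation $x_i=0$. The iteration then decouples.

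In the variables (3), put

$$d_i=u_i-\tilde u_i,\qquad r=\sum_iu_i,\qquad s=\sum_i\tilde u_i,\qquad D=\sum_id_i=r-s.$$

The optimality conditions of (5) and the correction (6) read

$$g_i:=y-r+d_i+\sum_j\pi_{ij}d_j\in\partial f_i(\tilde u_i),\qquad\Delta u_i=-\alpha_id_i,\qquad\Delta y=-\gamma s.\tag{7}$$

Let $\Gamma=\sum_i\langle\tilde u_i,g_i\rangle$. Each term of this sum is nonnegative by (4). Both convergence theorems rest on the following criterion.

**Lemma 3.1** *Let $0<\alpha_i\le1$ for all $i$. Suppose that, whichever saddle point is used in (3), there are nonnegative sequences $\Phi^k,R^k$, a quadratic form $Q$, and constants $\varepsilon>0$, $C\ge0$, $\varrho\in(0,1)$ such that $V=\Phi+Q(u,\tilde u,y)$ satisfies:*

(i) *$V\ge\varepsilon(\|\tilde u\|^2+\|y\|^2)$;*

(ii) *$\Delta V\le-\varepsilon(\Gamma+R)+C\varrho^k\sqrt V$;*

(iii) *if $(u^k,\tilde u^k,y^k)$ is bounded and $\Gamma^k+R^k\to0$, then $\Phi^k$, $d^k$ and $s^k$ tend to zero.*

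*Then $w^k$ converges to a saddle point. Moreover, $\bar x^t=\frac1t\sum_{k<t}\tilde x^k$ satisfies*

$$|\theta(\bar x^t)-\theta(x^*)|+\|\mathcal A\bar x^t-b\|=\mathcal O(1/t).\tag{8}$$

*Proof* By (ii), $\sqrt{V^+}\le\sqrt V+C\varrho^k/2$, so $V^k$ is bounded. Using (ii) again, $V^k$ converges and $\sum_k(\Gamma^k+R^k)<\infty$. By (i), $\tilde u^k$ and $y^k$ are bounded. So is $u^k$, because $u_i^+=(1-\alpha_i)u_i+\alpha_i\tilde u_i$.

Now (iii) gives $r\to0$ and $g_i-y\to0$. The graph of $\partial f_i$ is closed, so any cluster point of $(u^k,y^k)$ satisfies $y\in\partial f_i(u_i)$ for all $i$ and $\sum_iu_i=0$. It therefore corresponds to a saddle point.

Use this saddle point in (3). The associated sequence $V^k$ converges, and it tends to zero along a subsequence. Hence $V^k\to0$, and therefore $y\to0$ and $u=\tilde u+d\to0$.

Finally, $\gamma\sum_{k<t}s^k=y^0-y^t$ is bounded, and convexity and (4) give

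$$0\le\theta(\bar x^t)-\theta(x^*)-\langle\lambda^*,\mathcal A\bar x^t-b\rangle\le\frac1t\sum_{k<t}\Gamma^k.$$

These two facts prove (8). □

For the pattern $\Pi(p,q)$, let $I=\{1,\dots,p\}$ and $J=\{p+1,\dots,m\}$. The symbols $u_I,\tilde u_I,d_I,g_I$ denote stacked vectors, whereas $r_I,s_I,D_I$ denote the sums of $u_i,\tilde u_i,d_i$ over $I$. The same convention applies to $J$. We write $\kappa=1-\alpha/2$ and often use the identity

$$\alpha\langle v-d,d\rangle=-\tfrac12\Delta\|v\|^2-\alpha\kappa\|d\|^2\qquad\text{when }\Delta v=-\alpha d.\tag{9}$$

### 3.1 Two stages of arbitrary sizes

Take the step size $\tau$ on $I$, and the step size $\alpha$ on $J$ and for the multiplier. Assume that

$$0<\tau\le1,\qquad p(\tau+\alpha)\le2,\qquad0<\alpha\le\frac{\tau}{(2-\tau)\max\{q,3\}}.\tag{10}$$

Define

$$\eta=\frac{\alpha(2-\tau)}\tau,\quad\rho=1-\eta,\quad c_1=\rho-\frac\alpha\tau,\quad c_2=\frac{\rho(1-\tau)}\tau,\quad c_3=\frac{2\kappa\alpha c_2}{1-\alpha}.$$

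Then $\alpha\le\eta\le\min\{1/q,1/3\}$, and

$$\frac\alpha\tau=\frac{\eta+\alpha}2,\quad c_1=\kappa-\frac{3\eta}2,\quad\alpha c_2=\frac{\rho(\eta-\alpha)}2,\quad0\le c_3\le\frac{\rho(\eta-\alpha)}{1-\alpha}\le\eta-\alpha<c_1.\tag{11}$$

Put $h=y-s-D_J$ and $S=(I_p-\mathbf 1\mathbf 1^\top)\otimes I_l$, where $\mathbf 1$ is the vector of ones. We write $\langle v,v'\rangle_S=v^\top Sv'$ and $\|v\|_S^2=v^\top Sv$; the latter may be negative. By (7),

$$g_i=h+(Sd_I)_i\quad(i\in I),\qquad g_j=h+d_j\quad(j\in J),\qquad h+s_I=y-r_J.\tag{12}$$

**Lemma 3.2** *Define $T$ and $Q$ by*

$$T=\alpha\Gamma+c_1\langle\Delta\tilde u_I,g_I^+\rangle+c_2\langle\Delta\tilde u_I,\Delta g_I\rangle+c_3\langle\Delta\tilde u_J,g_J^+\rangle-\alpha(c_1-c_3)\langle d_J,g_J\rangle,$$

$$\begin{aligned}2Q={}&\frac\alpha\tau\big(\|u_I\|_S^2-\|d_I\|_S^2\big)+\|u_J\|^2+c_3\|d_J\|^2\\&+(1-c_1)\|y\|^2+c_1\|h\|^2+2c_3\langle D_J,h\rangle+\alpha c_2\|y-h\|^2.\end{aligned}$$

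*Then $T=-\Delta Q-E_1-\alpha E_2-\frac{c_3}2\|\Delta\tilde u_J\|^2$, where*

$$E_1=\frac{2\rho-\alpha}{2\tau}\|\Delta\tilde u_I\|^2-\frac{\rho(\tau+\alpha-\alpha\tau)}{2\tau}\|\Delta s_I\|^2,$$

$$E_2=\frac{3\eta}2\|s\|^2+B_1\langle s,D_J\rangle-B_2\|D_J\|^2+B_3\|d_J\|^2,$$

$$B_1=1-(1-\alpha)c_1+(3-\alpha)\alpha c_2,\qquad B_2=\alpha\Big(\frac{c_1}2+\kappa c_2\Big),\qquad B_3=\kappa+c_1-\frac{\alpha c_3}2.$$

*Proof* Substitute (12) and write $T=T_I+T_J+T_h$. The three parts collect the contributions of $Sd_I$, $d_J$ and $h$ to $g$, respectively.

*The part $T_I$.* We have $\Delta\tilde u_I=(1-\tau)d_I-d_I^+$ and $c_1+c_2=(\rho-\alpha)/\tau$. Therefore

$$\begin{aligned}T_I&=\alpha\langle\tilde u_I,d_I\rangle_S+\langle\Delta\tilde u_I,(c_1+c_2)d_I^+-c_2d_I\rangle_S\\&=-\frac\alpha{2\tau}\Delta\big(\|u_I\|_S^2-\|d_I\|_S^2\big)-\frac{2\rho-\alpha}{2\tau}\|\Delta\tilde u_I\|_S^2.\end{aligned}$$

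Indeed, on both lines the coefficients of $\langle u_I,d_I\rangle_S$, $\|d_I\|_S^2$, $\langle d_I,d_I^+\rangle_S$ and $\|d_I^+\|_S^2$ are

$$\alpha,\qquad-\alpha-\frac{\rho(1-\tau)^2}\tau,\qquad\frac{(1-\tau)(2\rho-\alpha)}\tau,\qquad-\frac{\rho-\alpha}\tau.$$

*The part $T_J$.* By (9) and $\Delta\tilde u_J=(1-\alpha)d_J-d_J^+$,

$$\begin{aligned}T_J&=\alpha\langle\tilde u_J,d_J\rangle+c_3\langle\Delta\tilde u_J,d_J^+\rangle-\alpha(c_1-c_3)\|d_J\|^2\\&=-\tfrac12\Delta\big(\|u_J\|^2+c_3\|d_J\|^2\big)-\tfrac{c_3}2\|\Delta\tilde u_J\|^2-\alpha B_3\|d_J\|^2.\end{aligned}$$

*The part $T_h$.* It equals

$$\alpha\langle s,h\rangle+c_1\langle\Delta s_I,h^+\rangle+c_2\langle\Delta s_I,\Delta h\rangle+c_3\langle(1-\alpha)D_J-D_J^+,h^+\rangle-\alpha(c_1-c_3)\langle D_J,h\rangle.$$

The last relation in (12) gives $\Delta h+\Delta s_I=\alpha(D_J-s)$ and $(y-h)^+=s+(1-\alpha)D_J+\Delta s_I$. Consequently,

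$$\begin{aligned}\langle\Delta s_I,h^+\rangle&=\alpha\langle D_J-s,h\rangle-\tfrac12\Delta\|h\|^2+\tfrac{\alpha^2}2\|D_J-s\|^2-\tfrac12\|\Delta s_I\|^2,\\ c_3\langle(1-\alpha)D_J-D_J^+,h^+\rangle&=-c_3\Delta\langle D_J,h\rangle-\alpha c_3\langle D_J,h\rangle+2\kappa\alpha c_2\langle D_J,\Delta h\rangle,\\ \langle\Delta s_I+2\kappa\alpha D_J,\Delta h\rangle&=-\|\Delta s_I\|^2+2\kappa\alpha^2\langle D_J,D_J-s\rangle-\alpha\langle\Delta s_I,s+(1-\alpha)D_J\rangle\\&=-\tfrac\alpha2\Delta\|y-h\|^2-\kappa\|\Delta s_I\|^2+\alpha^2\big(\kappa\|D_J\|^2-(3-\alpha)\langle s,D_J\rangle\big).\end{aligned}$$

After these substitutions, the inner products with $h$ that are not under $\Delta$ add up to $\alpha(1-c_1)\langle s,h\rangle$. By (9),

$$\alpha\langle s,h\rangle=-\tfrac12\Delta\|y\|^2-\alpha\kappa\|s\|^2-\alpha\langle s,D_J\rangle.$$

Hence

$$\begin{aligned}T_h={}&-\tfrac12\Delta\big((1-c_1)\|y\|^2+c_1\|h\|^2+2c_3\langle D_J,h\rangle+\alpha c_2\|y-h\|^2\big)\\&-\big(\tfrac{c_1}2+\kappa c_2\big)\|\Delta s_I\|^2-\alpha\big((\kappa-c_1)\|s\|^2+B_1\langle s,D_J\rangle-B_2\|D_J\|^2\big).\end{aligned}$$

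To finish, add the three parts and use $\kappa-c_1=3\eta/2$, $\|\Delta\tilde u_I\|_S^2=\|\Delta\tilde u_I\|^2-\|\Delta s_I\|^2$, and

$$\frac{2\rho-\alpha}{2\tau}-\frac{c_1}2-\kappa c_2=\frac{\rho(\tau+\alpha-\alpha\tau)}{2\tau}.\qquad\square$$

The form $Q$ is indefinite in general. The next lemma shows that it is nevertheless coercive along the iterates.

**Lemma 3.3** *Under (10), there is $\varepsilon>0$ such that at every iteration*

(i) *$E_1\ge\varepsilon\|\Delta\tilde u_I\|^2$;*

(ii) *$E_2\ge\varepsilon(\|s\|^2+\|d_J\|^2)$;*

(iii) *$Q\ge\varepsilon(\|\tilde u\|^2+\|y\|^2+\|g_J\|^2)$.*

*Proof* (i) Since $\|\Delta s_I\|^2\le p\|\Delta\tilde u_I\|^2$, it suffices to show that $p\rho(\tau+\alpha-\alpha\tau)<2\rho-\alpha$. We have $p(\tau+\alpha)\le2$ and $2\rho\ge4/3\ge1+\alpha/\tau$, so

$$p\rho(\tau+\alpha-\alpha\tau)\le2\rho-\frac{2\rho\alpha}{1+\alpha/\tau}\le2\rho-\alpha.$$

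Equality in the second step forces $\alpha=\eta=1/3$ and $\tau=1$. In that case $p(\tau+\alpha)\ne2$, and the first step is strict.

(ii) Let $\omega=\alpha(\eta-\alpha)/2\in[0,\eta^2/8]$ and $\delta=(3\eta+\alpha)/2-\omega\in(0,2\eta]$. From (11),

$$B_1=\eta(3-\delta)>0,\qquad B_2=\frac\eta2(1-\eta-\alpha+\omega)>0,\qquad B_3\ge2-\alpha-\frac{3\eta}2-\omega.$$

Put $\zeta=\|d_J\|/\sqrt\eta$. Since $q\eta\le1$, we have $\|D_J\|\le\zeta$. Thus

$$\frac{E_2}\eta\ge\frac32\|s\|^2-(3-\delta)\|s\|\zeta+\Big(\frac32-\eta-\frac\alpha2-\frac{3\omega}2\Big)\zeta^2.$$

This form in $(\|s\|,\zeta)$ is positive definite, because

$$6\Big(\frac32-\eta-\frac\alpha2-\frac{3\omega}2\Big)-(3-\delta)^2=3\eta-15\omega-\delta^2\ge3\eta-6\eta^2>0.$$

(iii) Put $v=s_I+h=y-r_J$. By (12) and (4),

$$\|u_I\|_S^2-\|d_I\|_S^2=\|\tilde u_I\|^2-\|s_I\|^2+2\langle\tilde u_I,g_I\rangle-2\langle s_I,h\rangle\ge\|\tilde u_I\|^2+\|h\|^2-\|v\|^2.$$

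Also $\|d_J\|^2+2\langle D_J,h\rangle\ge-q\|h\|^2$. Hence $2Q\ge P_1+P_2-\frac\alpha\tau\|v\|^2$, where

$$P_1=\frac\alpha\tau\|\tilde u_I\|^2+(\rho-qc_3)\|h\|^2,\qquad P_2=\|u_J\|^2+\frac{3\eta+\alpha}2\|y\|^2.$$

From $p\tau\le2$, $q\eta\le1$ and (11) we obtain

$$\frac\alpha\tau\|\tilde u_I\|^2\ge\frac\alpha2\|s_I\|^2,\qquad\|u_J\|^2\ge\eta\|r_J\|^2,\qquad\rho-qc_3\ge\frac{\rho^2\alpha}{\eta(1-\alpha)}\ge\frac{4\alpha}3.$$

The Cauchy–Schwarz inequality, applied to the two expressions for $v$, now gives

$$P_1\ge\frac{4\alpha}{11}\|v\|^2,\qquad P_2\ge\frac{\eta(3\eta+\alpha)}{5\eta+\alpha}\|v\|^2\ge\Big(\frac\eta2+\frac\alpha6\Big)\|v\|^2.$$

Since $\frac{4\alpha}{11}+\frac\eta2+\frac\alpha6>\frac{\eta+\alpha}2=\frac\alpha\tau$, the value of $Q$ is at least a fixed positive multiple of $P_1+P_2$. This controls $\tilde u_I$, $h$, $u_J$ and $y$. For $j\in J$, we have $\tilde u_j+g_j=u_j+h$ and $\langle\tilde u_j,g_j\rangle\ge0$. Hence $\|\tilde u_j\|^2+\|g_j\|^2\le\|u_j+h\|^2$, which controls the remaining terms. □

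**Theorem 3.1** (Global convergence for two stages) *Let $p,q\ge1$, and let $\tau,\alpha$ satisfy (10). Then the step sizes*

$$\alpha_1=\dots=\alpha_p=\tau,\qquad\alpha_{p+1}=\dots=\alpha_m=\gamma=\alpha$$

*are safe for $\Pi(p,q)$, and the ergodic rate (8) holds.*

*Proof* Let $F_I=\sum_{i\in I}f_i(\tilde u_i)$ and $F_J=\sum_{j\in J}f_j(\tilde u_j)$. Apply Lemma 2.1 to $\varphi(u_J)=\sum_{j\in J}f_j(u_j)$ with $(v,\tilde v,\xi)=(u_J,\tilde u_J,g_J)$, and set

$$\Phi=c_1F_I+c_3F_J+(c_1-c_3)\hat\varphi\ge0.$$

Convexity gives

$$\Delta F_I\le\langle\Delta\tilde u_I,g_I^+\rangle,\qquad\Delta F_J\le\langle\Delta\tilde u_J,g_J^+\rangle,\qquad0\le\langle\Delta\tilde u_I,\Delta g_I\rangle.$$

Together with Lemma 2.1, these inequalities yield $\Delta\Phi+\alpha\Gamma\le T+C(1-\alpha)^k\|g_J\|$ for a constant $C$. By Lemmas 3.2 and 3.3, $V=\Phi+Q$ satisfies (i) and (ii) of Lemma 3.1 with

$$R=\|\Delta\tilde u_I\|^2+\|s\|^2+\|d_J\|^2.$$

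If $\Gamma\to0$, then $\Phi\to0$ by (4) and Lemma 2.1. If $R\to0$, then $s\to0$ and $d_J\to0$. Also $d_I\to0$, since $d_I^+=(1-\tau)d_I-\Delta\tilde u_I$. So (iii) holds as well. □

*Remark 3.3* If $p=1$, then $x_1^k$ does not enter (5). Replacing $\alpha_1=1$ by any $\alpha_1\in(0,1]$ only averages the convergent sequence $\tilde x_1^k$. Theorem 3.1 with $\tau=1$ therefore shows that every common step size $\alpha\le1/\max\{q,3\}$ is safe for $\Pi(1,q)$. For the four-block scheme of [10], this gives $1/3>2-\sqrt3$. We do not claim that this bound is optimal.

### 3.2 Parallel blocks followed by one block

We now consider $\Pi(p,1)$ with $p\ge2$ and a common step size satisfying

$$0<\alpha<2\big(1-\sqrt{1-1/p}\big).\tag{13}$$

For $p=2$, this is MHD-ALM with its two stages reversed. Condition (10) does not cover this choice, and we use a Lyapunov function built from the conjugates $f_i^*$. Put

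$$\chi=1-\kappa^2,\qquad c=2\kappa^2-1=1-2\chi,\qquad z=s+2\kappa D.$$

Then (13) gives $0<\chi<1/p$ and $c>0$, and we have $\kappa-c=\alpha(1+2\kappa)/2>0$. By (7), $g_i=y-r+d_i$ for $i\in I$, and $g_m=y-s$.

**Lemma 3.4** *Define*

$$T=\alpha\Gamma+c\langle\tilde u_I^+,\Delta g_I\rangle-\alpha c\langle\tilde u_m,s\rangle,\qquad Z=z-\frac{\kappa(\kappa D_I-cD_I^+)}{\kappa+c},$$

$$Q=\tfrac12\|y\|^2+\tfrac c2\|\tilde u_I\|^2+\chi\big(\|u_I\|^2-\chi\|r_I\|^2\big)+\|r-\chi r_I\|^2+c(1+2\kappa)\big\|r-\tfrac\alpha2D_I\big\|^2.$$

*Then*

$$T\le-\Delta Q-\alpha(\kappa-c)(1-p\chi)\|d_I\|^2-\alpha(\kappa+c)\|Z\|^2.$$

*Proof* Write $T=T_I+T_0$, where $T_I$ is the contribution of the term $d_i$ in $g_i$, $i\in I$. Since $\Delta\tilde u_I=-\alpha d_I-\Delta d_I$, we have

$$\langle\tilde u_I^+,\Delta d_I\rangle=\tfrac12\Delta\big(\|u_I\|^2-\|\tilde u_I\|^2\big)+\alpha\|d_I\|^2-\tfrac12\|\Delta d_I\|^2.$$

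With (9), this gives

$$T_I=-\Delta\big(\chi\|u_I\|^2+\tfrac c2\|\tilde u_I\|^2\big)-\alpha(\kappa-c)\|d_I\|^2-\tfrac c2\|\Delta d_I\|^2.$$

Using $\tilde u_m=s-s_I$ and $\Delta(y-r)=\alpha(D-s)$, we get

$$T_0/\alpha=\langle s,y-s\rangle-c\|s\|^2-(1-c)\langle s_I,D\rangle+c\langle\Delta s_I,D-s\rangle.$$

The relations $r=s+D$, $\Delta r=-\alpha D$, $\Delta r_I=-\alpha D_I$ and $\Delta s_I=(1-\alpha)D_I-D_I^+$ imply

$$\begin{aligned}\alpha\|s\|^2&=\alpha\|z\|^2+2\kappa\Delta\|r\|^2,\\-\alpha\langle s_I,D\rangle&=\Delta\langle r_I,r\rangle+\alpha\langle D_I,z\rangle,\\\langle\Delta s_I,D-s\rangle&=(1+2\kappa)\Delta\langle D_I,r\rangle+2\langle D_I-\kappa D_I^+,z\rangle.\end{aligned}$$

Apply (9) to $y$, substitute these identities, and complete the square in $z$. The result is

$$\begin{aligned}T_0={}&-\Delta\Big(\tfrac12\|y\|^2+2\kappa(\kappa+c)\|r\|^2-2\chi\langle r_I,r\rangle-\alpha c(1+2\kappa)\langle D_I,r\rangle\Big)\\&-\alpha(\kappa+c)\|Z\|^2+\frac{\alpha\kappa^2}{\kappa+c}\|\kappa D_I-cD_I^+\|^2.\end{aligned}$$

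Comparing coefficients, with $1+c=2\kappa^2$ and $\chi/(2\alpha)=(1+\kappa)/4$, shows that

$$\begin{aligned}\frac{\kappa^2}{\kappa+c}\|\kappa D_I-cD_I^+\|^2={}&\chi(\kappa-c)\|D_I\|^2+\frac{\chi c}{2\alpha}\|\Delta D_I\|^2-\frac{c(\kappa-c)}2\Delta\|D_I\|^2\\&-\frac{c(1-\kappa)(\kappa-c)}{4(\kappa+c)}\|D_I+D_I^+\|^2.\end{aligned}$$

The telescoping terms of $T_I+T_0$ add up to $-\Delta Q$, because $2\kappa(\kappa+c)=1+c(1+2\kappa)$ and $\kappa-c=\alpha(1+2\kappa)/2$. To bound the other terms, drop the last square and use $\|D_I\|^2\le p\|d_I\|^2$ and $\chi\|\Delta D_I\|^2\le\|\Delta d_I\|^2$. □

**Theorem 3.2** (Global convergence with one last block) *Let $p\ge2$. Every common step size satisfying (13) is safe for $\Pi(p,1)$ and for the Jacobian pattern on $p$ blocks. The ergodic rate (8) holds in both cases.*

*Proof* Apply Lemma 2.1 to $\varphi=f_m^*$ with $(v,\tilde v,\xi)=(y,g_m,\tilde u_m)$, and set

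$$\Phi=c\sum_{i\in I}f_i^*(g_i)+c\hat\varphi\ge0.$$

Since $\Delta f_i^*(g_i)\le\langle\tilde u_i^+,\Delta g_i\rangle$, we have $\Delta\Phi+\alpha\Gamma\le T+C(1-\alpha)^k\|\tilde u_m\|$.

Every summand of $Q$ is nonnegative, because $p\chi<1$. Moreover, $\tilde u_m+g_m=y-s_I$ and (4) give $\|\tilde u_m\|\le\|y-s_I\|$. By Lemma 3.4, $V=\Phi+Q$ therefore satisfies (i) and (ii) of Lemma 3.1 with $R=\|d_I\|^2+\|Z\|^2$.

For (iii), $\Gamma\to0$ gives $\Phi\to0$ by (4) and Lemma 2.1. Next, $R\to0$ gives $d_I\to0$ and $z\to0$. Since $r=(1-\alpha)r^++\alpha z$ and $r^k$ is bounded, it follows that $r\to0$. Then $D=(z-r)/(1-\alpha)\to0$, so $s\to0$ and $d_m\to0$.

The Jacobian case follows by the extension in Remark 3.2. □

## 4 Counterexamples and classification

All examples in this section have $\beta=1$, $b=0$, $\mathcal X_i=\mathcal R$, nonzero columns $A_i$, and $\theta_i(x_i)=\sigma_ix_i^2/2$ with $\sigma_i\ge0$. Assumption 2.1 holds, and the iteration (5), (6) is linear.

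Put $G=\mathcal A^\top\mathcal A$ and $U=\mathbf 1\mathbf 1^\top-I_m-\Pi$. With $\circ$ denoting the entrywise product, define for complex $t\notin\{0,-\alpha_1,\dots,-\alpha_m\}$

$$M(t)=\operatorname{diag}(\sigma_i)+\Big(1+\frac\gamma t\Big)G-(U\circ G)\operatorname{diag}\Big(\frac t{t+\alpha_j}\Big).$$

**Lemma 4.1** *If $M(t)$ is singular, then $1+t$ is an eigenvalue of the iteration matrix. If also $|1+t|\ge1$, the step sizes are not safe.*

*Proof* The prediction $\tilde x$ is the unique solution of

$$\operatorname{diag}(\sigma_i)\tilde x-\mathcal A^\top\lambda+G\tilde x+(U\circ G)(x-\tilde x)=0.$$

Let $M(t)\xi=0$ with $\xi\ne0$. Take $x_j=\alpha_j\xi_j/(t+\alpha_j)$ and $\lambda=-\gamma\mathcal A\xi/t$. Then $\tilde x=\xi$, and (6) gives $w^+=(1+t)w$. If $|1+t|\ge1$, then $(1+t)^kw$ does not converge, since $t\ne0$. The real or the imaginary part of $w$ is then an initial point without convergence. □

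**Lemma 4.2** *Let $m=3$, and suppose that*

$$\frac{\pi_{31}}{\alpha_1}\ne\frac{\pi_{21}}{\alpha_1}+\frac{\pi_{32}}{\alpha_2}.\tag{14}$$

*Then, for every $\gamma>0$, there is a nonsingular $3\times3$ matrix $\mathcal A$ for which the iteration matrix with $\sigma_i=0$ has an eigenvalue of real part greater than one.*

*Proof* Let $W=U\operatorname{diag}(1/\alpha_j)$. Let $E$ be a $3\times2$ matrix with orthonormal columns orthogonal to $\mathbf 1$, and put $K=E^\top WE$. Since

$$(1,-1,0)(W-W^\top)(0,1,-1)^\top=\frac{\pi_{21}}{\alpha_1}+\frac{\pi_{32}}{\alpha_2}-\frac{\pi_{31}}{\alpha_1}\ne0,$$

the matrix $K$ is not symmetric.

We first find a symmetric positive definite $H$ such that $H^{-1}K$ has an eigenvalue outside $(-\infty,0]$.

- If $v^\top Kv>0$ for some real $v$, take $H^{-1}=vv^\top+\delta I_2$. As $\delta\downarrow0$, one eigenvalue tends to $v^\top Kv$.
- Otherwise $N=-(K+K^\top)/2$ has eigenvalues $a_1,a_2\ge0$. Take $H=N+\delta I_2$. The characteristic polynomial of $H^{-1}K$ has discriminant
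$$\Big(\frac{a_1}{a_1+\delta}-\frac{a_2}{a_2+\delta}\Big)^2-\frac{(K_{12}-K_{21})^2}{(a_1+\delta)(a_2+\delta)}.$$
This is negative for small $\delta>0$, whether or not $a_1a_2=0$.

Hence the nonzero polynomial $\det(\gamma H-\zeta^2K)$ has a root $\zeta_0$ with $\operatorname{Re}\zeta_0>0$.

Now take $G=\mathbf 1\mathbf 1^\top+\varepsilon^2EHE^\top$ and $\mathcal A=G^{1/2}$, and put $t=\varepsilon\zeta$. In the orthonormal basis $(\mathbf 1/\sqrt3,E)$,

$$tM(t)=\begin{pmatrix}3\gamma+\mathcal O(\varepsilon)&\mathcal O(\varepsilon^2)\\\mathcal O(\varepsilon^2)&\varepsilon^2\big(\gamma H-\zeta^2K+\mathcal O(\varepsilon)\big)\end{pmatrix}$$

locally uniformly in $\zeta$. Thus $\varepsilon^{-4}\det(tM(t))\to3\gamma\det(\gamma H-\zeta^2K)$ as $\varepsilon\downarrow0$. By Hurwitz's theorem, for small $\varepsilon$ the matrix $M(t)$ is singular at some $t$ with $\operatorname{Re}t>0$. Lemma 4.1 finishes the proof. □

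**Example 4.1** Take $\Pi(2,2)$, all step sizes equal to one, $\sigma_i=0$, and

$$\mathcal A=\begin{pmatrix}0&0&0&1\\1&1&1&3\end{pmatrix}.$$

With $\mu=1+1/t$ and $a=\mu^2$, we have $\mu M(t)=aG-U\circ G$. For $\xi=(3-3a,\,3-3a,\,3a-3,\,a)^\top$,

$$aG\xi=(3a,3a,3a,a^2+9a)^\top,\qquad(U\circ G)\xi=(3a,3a,3a,9a-9)^\top.$$

Thus $M(t)$ is singular when $a^2=-9$, and in particular for $\mu=\sqrt{3/2}\,(1+\mathrm i)$. Since $\operatorname{Re}\mu>1$, the eigenvalue $1+t=1+1/(\mu-1)$ has real part greater than one.

**Theorem 4.1** (Classification) *Let $\Pi$ be a pattern on $m\ge2$ blocks.*

(i) *Safe step sizes exist if and only if $\Pi=0$ or $\Pi=\Pi(p,q)$ for some $p,q\ge1$. In the latter case, every safe choice has $\alpha_1=\dots=\alpha_p$.*

(ii) *A safe common step size exists if and only if $\Pi$ is $0$, $\Pi(1,m-1)$ or $\Pi(m-1,1)$.*

(iii) *For every pattern not listed in (ii), there is a linear system $\mathcal Ax=0$ with the following property. For $\beta=1$, every initial point outside a proper subspace, and every sequence of common step sizes $\alpha^{(k)}\ge0$, the iterates stay a positive distance from the set of saddle points.*

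*Proof* (i) Sufficiency follows from Theorems 3.1 and 3.2, since (10) holds for $\tau=1/p$ and small $\alpha$.

Conversely, let the step sizes be safe. By Remark 3.2 and Lemma 4.2,

$$\frac{\pi_{ki}-\pi_{ji}}{\alpha_i}=\frac{\pi_{kj}}{\alpha_j}\qquad\text{for all }i<j<k.\tag{15}$$

If $\pi_{kj}=0$, this says $\pi_{ki}=\pi_{ji}$. If $\pi_{kj}=1$, it forces $\pi_{ki}=1$, $\pi_{ji}=0$ and $\alpha_i=\alpha_j$. In both cases $\pi_{ki}=\pi_{kj}+\pi_{ji}$. By induction,

$$\pi_{ki}=\sum_{j=i}^{k-1}\pi_{j+1,j}\qquad(i<k).$$

Since $\pi_{m1}\le1$, at most one subdiagonal entry equals one. If none does, then $\Pi=0$. If $\pi_{p+1,p}=1$, then $\Pi=\Pi(p,m-p)$, and (15) with $i<j\le p<k$ gives $\alpha_i=\alpha_j$.

(iii) Let $P$ be the matrix of the prediction step, which is the iteration matrix for unit step sizes. If $\Pi$ is not listed in (i), then (15) fails for unit step sizes, and Lemma 4.2 applies to some three blocks. Otherwise $\Pi=\Pi(p,q)$ with $p,q\ge2$, and Example 4.1 applies to some four blocks. Extend the system as in Remark 3.2.

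In both cases $P$ has an eigenvalue $1+t$ with $\operatorname{Re}t>0$. Let $\phi^\top$ be a corresponding left eigenvector. Then

$$|\phi^\top w^{k+1}|=|1+\alpha^{(k)}t|\,|\phi^\top w^k|\ge|\phi^\top w^k|.$$

Every saddle point $w^*$ is fixed by $P$, so $\phi^\top w^*=0$. The claim follows whenever $\phi^\top w^0\ne0$.

(ii) Necessity follows from (iii), and sufficiency from Theorem 3.2 and Remark 3.3. □

It remains to see how large safe step sizes can be. The first example below extends those of [2, 10].

**Example 4.2** Apply the Jacobian pattern to $x_1+\dots+x_p=0$, where $p\ge2$, with $\sigma_i=0$ and $\alpha_i=\tau$. Then $M(t)\mathbf 1=0$ exactly when

$$t^2+p(\gamma+\tau)t+p\gamma\tau=0.$$

The left side is negative at $t=-p\tau$, so its smaller root satisfies $t_-<-p\tau$. By Lemma 4.1, safety requires $t_->-2$, and hence $p\tau<2$. If $\tau=\gamma=\alpha$, then $t_-=-\alpha(p+\sqrt{p^2-p})$, and $t_->-2$ is equivalent to (13).

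**Example 4.3** Take $\Pi(p,q)$ with $p,q\ge2$ and step size $\tau$ on $I$. Let all $A_i=1$, with $\sigma_i=\sigma$ on $I$ and $\sigma_j=0$ on $J$. For $t>0$, put

$$Y=1+\frac1t\sum_{j\in J}\alpha_j+\frac{(q-1)\gamma}{t+\gamma},\qquad\xi_i=-\frac Yp\quad(i\in I),\qquad\xi_j=1+\frac{\alpha_j}t\quad(j\in J).$$

Then $(1+\gamma/t)\mathbf 1^\top\xi=q-1$, so the entries of $M(t)\xi$ indexed by $J$ vanish. Those indexed by $I$ vanish when

$$\sigma=\frac{(p-1)t}{t+\tau}-\frac pY.$$

If the step sizes are safe, Lemma 4.1 shows that this number must be negative for every $t>0$. With $\nu=\sqrt{(p-1)(q-1)}$, this means

$$(p-1)\sum_{j\in J}\alpha_j+\frac{\nu^2\gamma t}{t+\gamma}-t<p\tau.$$

Letting $t$ decrease to $(\nu-1)\gamma$, we obtain the necessary condition

$$(p-1)\sum_{j\in J}\alpha_j+(\nu-1)^2\gamma\le p\tau.\tag{16}$$

**Theorem 4.2** (Optimal step sizes) *Let $p\ge2$.*

(i) *For both $\Pi(p,1)$ and the Jacobian pattern on $p$ blocks, a common step size $\alpha>0$ is safe if and only if $\alpha<2(1-\sqrt{1-1/p})$.*

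(ii) *For $q\ge2$, let $\alpha^*(p,q)$ be the supremum of $\min\{\alpha_1,\dots,\alpha_m,\gamma\}$ over all safe step sizes for $\Pi(p,q)$. Then*

$$\frac1{(p-1)\max\{q,3\}+p}\le\alpha^*(p,q)\le\frac2{(p-1)q+\big(\sqrt{(p-1)(q-1)}-1\big)^2}.\tag{17}$$

*In particular, $(p-1)q\,\alpha^*(p,q)\to1$ as $q\to\infty$, uniformly in $p$.*

*Proof* (i) Combine Theorem 3.2, Example 4.2 and Remark 3.2.

(ii) By Theorem 4.1(i), safe step sizes take a single value $\tau$ on $I$. Restricting to $I$ and using Example 4.2 gives $p\tau<2$. Now (16) yields the upper bound.

For the lower bound, put $\bar q=\max\{q,3\}$, $\alpha=1/((p-1)\bar q+p)$ and $\tau=2/p-\alpha$. The first two conditions in (10) hold. The third reduces to $\bar q\alpha\le1$, which also holds. Since $\tau\ge\alpha$, Theorem 3.1 gives $\alpha^*(p,q)\ge\alpha$.

Finally, for $q\ge3$, the bounds (17) imply

$$\frac1{q+2}\le(p-1)\,\alpha^*(p,q)\le\frac1{q-\sqrt{q-1}},$$

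which proves the uniform limit. □

*Remark 4.1* Reversing the stages of MHD-ALM preserves its optimal bound $2-\sqrt2$. For the Jacobian pattern, part (i) replaces the bound $2(1-\sqrt{p/(p+1)})$ of [2] by the exact one; the case $p=2$ is due to [10].

*Remark 4.2* On $m$ blocks, the Jacobian pattern allows a common step size of about $1/m$. Splitting the blocks into two equal stages lets the second half use newer information, but it reduces the best smallest step size to $(4+o(1))/m^2$.

## 5 Conclusion

Under Assumption 2.1, blockwise relaxation with constant step sizes can correct exactly the Jacobian and the two-stage decompositions of ALM. When both stages have at least two blocks, the step sizes must be unequal, and the best possible smallest one is of order $1/(pq)$. These are worst-case statements, and a particular problem may tolerate other patterns or larger step sizes.

Two questions remain open. (i) Theorem 4.2 determines $\alpha^*(p,q)$ only asymptotically. What is the exact safe region for $p,q\ge2$, starting with $\Pi(2,2)$? (ii) Both convergence proofs use function values. Which patterns can still be corrected when the subdifferentials are replaced by general maximal monotone operators?
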